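# Sharp rates for latent distances on Gaussian random manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic generative model with outputs in $\mathbb R^D$ turns its latent space into a random Riemannian manifold. Two deterministic substitutes are in use: the Riemannian metric given by the expected metric tensor, and the Finsler metric given by the expected norm. Pouplin, Eklund, Ek and Hauberg proved that their relative difference is at most $1/D$ for Gaussian process latent variable models.

Both substitutes choose a curve before the manifold is sampled, so both overestimate the expected distance on the random manifold. A bound on their difference does not say by how much.

We first find the exact worst case of their difference, which is below $1/(4D)$, and the best possible Riemannian approximation of the Finsler metric, whose worst-case error is $1/(32D)$ to leading order. We then bound the larger gap to the expected distance. On a bounded latent space it is $\mathcal O(1/D)$ along stable geodesics, and can be of order $D^{-1/2}$ otherwise. For a stationary process and points $L$ lengthscales apart, it is of exact order $(1+\min(L,D^{1/3}))/D$. The uniform rate is therefore $D^{-2/3}$, and no Riemannian or Finsler metric achieves a better one.

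## 1 Introduction

A generative model $f:\mathcal Z\subset\mathbb R^q\to\mathbb R^D$ lets us measure a latent curve by the length of its image. This amounts to equipping $\mathcal Z$ with the tensor $G=J^\top J$, where $J$ is the Jacobian of $f$. When $f$ is a Gaussian process, as in the Gaussian process latent variable model (GP-LVM; Lawrence, 2003), the tensor $G$ and its geodesic distance $d_G$ are random.

The randomness can be averaged out at three stages. Averaging the tensor gives a Riemannian norm $\|\cdot\|_R$ and a distance $d_R$. Averaging the norm gives a Finsler norm $\|\cdot\|_F$ and a distance $d_F$. Averaging the distance itself gives $\bar d=\mathbb E[d_G]$. They are ordered:

$$\bar d\le d_F\le d_R. \tag{1}$$

The main result of Pouplin et al. (2023, Sections 3.3–3.4) controls the second gap. If the rows of $J$ are independent Gaussian vectors with common covariance $\Sigma$, then

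$$0\le\frac{\|v\|_R-\|v\|_F}{\|v\|_R}\le\frac1{D+\omega}+\frac{\omega}{(D+\omega)^2},\qquad \omega=\frac{|\mathbb E[J]v|^2}{v^\top\Sigma v}. \tag{2}$$

The worst case of this bound is $1/D$. They deduce convergence of lengths, energies and volumes on bounded latent spaces.

**In this paper**, we make this comparison sharp and extend it to the whole of (1). Our findings are the following.

1. The worst case of the relative difference in (2) is exactly $1-\sqrt{2/D}\,\Gamma(\frac{D+1}2)/\Gamma(\frac D2)<\frac1{4D}$. The bound extends to correlated outputs, with an effective dimension in place of $D$.
2. The corrected tensor $(1-\frac1{16D})\mathbb E[G]-\frac12\Sigma$ approximates the Finsler norm within $\frac1{32D}+\mathcal O(D^{-2})$. No Riemannian metric improves the constant $\frac1{32}$.
3. On a bounded latent space, the whole gap $(d_R-\bar d)/d_R$ is $\mathcal O(1/D)$ along stable geodesics, and the Finsler and Riemannian geodesics converge to each other at that rate. Without stability, the sharp rate for the gap is $D^{-1/2}$.
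4. Our main result concerns stationary processes on $\mathbb R^q$, $q\ge2$. Uniformly in $D$ and in the separation $L=d_R/\sqrt D$,
$$\frac{d_R-\bar d}{d_R}\asymp\frac{1+\min(L,D^{1/3})}{D}.$$

**We conclude** that the rate $1/D$ describes the true error of the expected metric at short range, but not at long range. In the stationary case the expected metric is nevertheless optimal, up to a constant factor, among all deterministic length metrics.

### 1.1 Outline of the paper

Section 2 defines the three distances. Section 3 compares the two norms, and Section 4 compares both with the expected distance. Each statement is followed by its proof, or by a summary of the proof given in full in Appendix A.

### 1.2 Related works

#### Deterministic approximations of random metrics

The expected tensor was introduced for GP-LVMs by Tosi et al. (2014). Eklund & Hauberg (2019) expanded the expected length of a fixed curve for large $D$. The asymptotic constant $\frac14$ can be read from their expansion, and we use their Taylor estimate in Section 3.2. Proposition 3.1 adds the exact extremal value in every dimension and allows correlations. For $D=1$, Mathis (2022) showed that the expected norm is within a factor of about $0.91$ of a Euclidean norm. Proposition 3.3 solves the corresponding problem for large $D$.

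#### Random Riemannian manifolds

Krishnan et al. (2015) proved that $G/D$ converges almost surely for centred i.i.d. coordinates on a compact manifold, without a rate. On unbounded spaces, $d_G$ is a model of Riemannian first-passage percolation (LaGatta & Wehr, 2010). Recent work in that field bounds fluctuations for a fixed law of the medium (Basu et al., 2026; Armstrong & Bou-Rabee, 2026). Here we need the mean distance as the disorder, of size $\varepsilon=D^{-1/2}$, tends to zero.

#### Travel times in weakly random media

The exponents in our main result were predicted in physics. Roth et al. (1993) studied the shortening of travel times by ray perturbation theory, which applies to paths of limited length. Kerstein & Ashurst (1992) proposed a long-range speed-up of order $\varepsilon^{4/3}$, and Mayo & Kerstein (2007) derived it by an asymptotic reduction of the eikonal equation to a randomly forced Burgers equation. Our contribution is a non-asymptotic two-sided bound that covers all curves and all separations, for a tensor with neither uniform ellipticity nor a finite range of dependence. We know of no earlier proof of such a bound. The counting step follows the greedy lattice animal method of Cox et al. (1993).

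## 2 Distances on random manifolds

Throughout, $\mathcal Z\subset\mathbb R^q$ is convex with non-empty interior, $f=(f_1,\dots,f_D)$ is a Gaussian process with smooth sample paths, and $\mathbb E[G]$ is positive definite. We write $|\cdot|$ for the Euclidean norm and $\|v\|_A=\sqrt{v^\top Av}$.

**Definition 2.1.** The **Riemannian norm** and the **Finsler norm** are
$$\|v\|_R=\big(\mathbb E|Jv|^2\big)^{1/2},\qquad \|v\|_F=\mathbb E|Jv|.$$

**Definition 2.2.** For $*\in\{G,F,R\}$, the **length** of an absolutely continuous curve $\gamma:[0,1]\to\mathcal Z$ is $\mathcal L_*(\gamma)=\int\|\dot\gamma\|_*\,dt$, and its **energy** is $\mathcal E_*(\gamma)=\int\|\dot\gamma\|_*^2\,dt$. The **distance** $d_*(x,y)$ is the infimum of the lengths of curves from $x$ to $y$. The **expected distance** is $\bar d=\mathbb E[d_G]$.

The infimum may be restricted to a countable family of polygonal curves, so $d_G$ is measurable. The infimum of the energies is $d_*^2$. This remains true where $G$ is singular, as one sees by adding $\epsilon I$ and letting $\epsilon\downarrow0$. The ordering (1) follows from $\mathbb E\mathcal L_G=\mathcal L_F$ and Jensen's inequality.

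**Definition 2.3.** The process is of **GP-LVM type** if, at each point, the rows of $J$ are independent and share a covariance matrix $\Sigma$. In that case $\mathbb E[G]=\mathbb E[J]^\top\mathbb E[J]+D\Sigma$.

## 3 Comparison of the Riemannian and Finsler norms

### 3.1 Sharp relative bounds

For real $r\ge1$, let $\kappa(r)=\sqrt{2/r}\;\Gamma(\frac{r+1}2)/\Gamma(\frac r2)$.

**Proposition 3.1.** *Let $f$ be any Gaussian process. Suppose that $Jv$ has covariance $K\ne0$, and let $r=\operatorname{tr}K/\|K\|_{\rm op}$. Then*
$$0\le\frac{\|v\|_R-\|v\|_F}{\|v\|_R}\le1-\kappa(r)<\frac1{4r}.$$
*For a process of GP-LVM type we have $r=D$, and the middle inequality is an equality when $\mathbb E[J]v=0$.*

**Proof.** We compare the Laplace transform of $|Jv|^2$ with that of a scaled $\chi^2_r$ variable of the same mean. See Section A.1. ∎

The classical Gaussian Poincaré inequality gives $\operatorname{Var}|Jv|\le\|K\|_{\rm op}$. For a process of GP-LVM type, the right-hand side of (2) can thus be replaced by $\min\{\frac1{4D},\frac1{D+\omega}\}$, which is smaller for every $D$ and $\omega$.

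**Corollary 3.2.** *For a process of GP-LVM type, the relative differences of lengths, energies and Busemann–Hausdorff volumes are at most*
$$1-\kappa(D)<\frac1{4D},\qquad 1-\kappa(D)^2<\frac1{2D},\qquad 1-\kappa(D)^q<\frac q{4D},$$
*respectively. All three values are attained by centred processes.*

**Proof.** Integrate $\kappa(D)\|v\|_R\le\|v\|_F\le\|v\|_R$ and its square along the curve. The volume density is inversely proportional to the volume of the unit ball, and the Finsler ball lies between the Riemannian ball and its dilation by $1/\kappa(D)$. ∎

### 3.2 The best Riemannian approximation

Pouplin et al. (2023) ask in their discussion how well a Riemannian metric can approximate the Finsler metric. At a fixed point, we measure the error of a positive definite matrix $A$ by
$$\operatorname{err}(A)=\sup_{v\neq0}\big|\log(\|v\|_A/\|v\|_F)\big|.$$

**Proposition 3.3.** *Let $f$ be of GP-LVM type, and let $0\le s_-\le s_+\le1$ be the extreme eigenvalues of $D\,\mathbb E[G]^{-1}\Sigma$. With absolute implied constants,*
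$$\inf_A\operatorname{err}(A)=\frac{(s_+-s_-)^2}{32D}+\mathcal O(D^{-2}),$$
$$\operatorname{err}\Big(\big(1-\tfrac1{16D}\big)\mathbb E[G]-\tfrac12\Sigma\Big)\le\frac1{32D}+\mathcal O(D^{-2}).$$

**Proof.** To first order, $\|v\|_F^2/\|v\|_R^2$ is a quadratic polynomial in $s=Dv^\top\Sigma v/\|v\|_R^2$. Its best affine approximation defines a Riemannian metric. The parallelogram law gives the matching lower bound. See Section A.2. ∎

For $q\ge2$, the spread $s_+-s_-$ approaches $1$ when $\Sigma=I$ and $\mathbb E[J]$ is large and of rank one. The constant $\frac1{32}$ is therefore optimal.

## 4 Comparison with the expected distance

The shortest curve of a sampled manifold depends on the sample. Bounds on fixed curves therefore give no lower bound on $\bar d$.

### 4.1 Results on bounded latent spaces

**Assumption B.** The set $\mathcal Z$ is compact, and the $f_i$ are independent and smooth near $\mathcal Z$. For some $\lambda,M>0$, we have $\mathbb E[G]\succeq\lambda DI$ and $\mathbb E|\partial^\alpha f_i|^2\le M$ on $\mathcal Z$, for all $i$ and $1\le|\alpha|\le q+3$.

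The means and kernels may vary with $i$, and need not be stationary.

**Definition 4.1.** Let $0<\theta\le1$. A curve $\gamma$ is **$\theta$-stable** if every finite-energy curve $\eta$ with the same endpoints satisfies
$$\mathcal E_R(\eta)\ge\mathcal E_R(\gamma)+\theta D\,\|\dot\eta-\dot\gamma\|_{L^2}^2.$$

This is a property of $\mathbb E[G]/D$ alone. It quantifies the condition that one endpoint lies outside the cut locus of the other (Lemma A.1).

**Proposition 4.2.** *Under Assumption B, there is $C=C(\mathcal Z,\lambda,M)$ such that $(d_R-\bar d)/d_R\le CD^{-1/2}$ for all $x\ne y$. If $x$ and $y$ are joined by a $\theta$-stable curve $\gamma$, then*
$$0\le\frac{d_R-d_F}{d_R}\le\frac{d_R-\bar d}{d_R}\le\frac C{\theta D},\qquad \|\dot\gamma_F-\dot\gamma\|_{L^2}\le\frac{C|x-y|}{\theta D},$$
*where $\gamma_F$ is any minimiser of the Finsler energy from $x$ to $y$.*

**Proof.** The normalised tensor fluctuates by $D^{-1/2}$ in $C^1$. The first-order effect on the distance has mean zero, and stability bounds the remainder quadratically. See Section A.3. ∎

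**Example 4.3.** Stability cannot be dropped. Let $\mathcal Z$ be the disc of radius $2$, and let $\iota(z)=(2z,1-|z|^2)/(1+|z|^2)$ map it into the unit sphere. Take $f_i=\langle\xi_i,\iota\rangle$ with independent $\xi_i\sim\mathcal N(0,I_3)$. Then $\mathbb E[G]/D$ is the round metric, and the points $(\pm1,0)$ are antipodal, with $d_R=\pi\sqrt D$.

Put $S_j=D^{-1}\sum_i\xi_{ij}^2$. For $j=2,3$, the half great circle through the $j$-th basis vector has $G$-energy $d_R^2(S_1+S_j)/2$. Choosing the smaller one gives $\mathbb E[d_G^2]/d_R^2\le1-\frac14\mathbb E|S_2-S_3|$. By (4) below, $\mathbb E|S_2-S_3|\ge2/\sqrt{15D}$. Hence
$$\frac{d_R-\bar d}{d_R}\ge\frac1{16\sqrt D}.$$

### 4.2 Results at all separations

**Assumption S.** The latent space is $\mathbb R^q$ with $q\ge2$. The $f_i$ are i.i.d., centred and stationary, with a smooth covariance $k\not\equiv0$. Each derivative of $k$, including $k$ itself, is $\mathcal O(|z|^{-q-1})$ at infinity.

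This covers the GP-LVM prior with a squared exponential kernel. The expected metric is constant, so there is no cut locus. We set $L=d_R(x,y)/\sqrt D$. For the squared exponential kernel of unit variance, $L$ is $|x-y|$ divided by the lengthscale.

**Proposition 4.4 (main result).** *Under Assumption S, there are constants $c,C>0$, depending only on $k$ and $q$, such that for all $D\ge1$ and all $x\ne y$,*
$$c\,\frac{1+\min(L,D^{1/3})}D\le\frac{d_R(x,y)-\bar d(x,y)}{d_R(x,y)}\le C\,\frac{1+\min(L,D^{1/3})}D.$$

**Proof.** For the upper bound, we build a random function whose differential is almost dominated by $\|\cdot\|_G$. We control the error along all curves at once by counting chains of elongated boxes (Section A.4). For the lower bound, we bend the straight segment in two opposite directions and keep the shorter curve (Section A.5). ∎

Here $d_F=\kappa(D)d_R$. At long range, the Finsler metric thus removes only a fraction of order $D^{-1/3}$ of the error of $d_R$. No other metric does substantially better at all separations.

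**Corollary 4.5.** *Under Assumption S and for $D$ large enough, every length distance $d'$ inducing the usual topology of $\mathbb R^q$ satisfies*
$$\sup_{x\ne y}\big|\log(d'/\bar d)\big|\ge c'D^{-2/3},$$
*where $c'=c'(k,q)>0$. This includes all Riemannian and Finsler distances. For $d'=d_R$, the supremum is $\mathcal O(D^{-2/3})$.*

**Proof.** Call the supremum $\delta$. Proposition 4.4 gives $d'\ge e^{-\delta}(1-2C/D)d_R$ for pairs with $L\le1$. Since $d'$ is a length distance, cutting curves into short pieces extends this inequality to all pairs. For $L\ge D^{1/3}$ we also have $d'\le e^\delta(1-cD^{-2/3})d_R$. Thus $e^{2\delta}\ge(1-2C/D)/(1-cD^{-2/3})$. The last claim is the upper bound of Proposition 4.4. ∎

## 5 Discussion

The expected metric overestimates distances for two reasons: the square root is concave, and a sampled manifold offers shortcuts. The Finsler metric corrects the first effect, which is below $1/(4D)$ and can be largely absorbed into a corrected Riemannian tensor. The second effect is $\mathcal O(1/D)$ along stable geodesics. It can dominate when geodesics compete, and it does dominate at long range in the stationary case.

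Some limitations remain. Section 3 needs only a Gaussian Jacobian, but Section 4 needs more smoothness than low-order Matérn kernels provide. Posterior processes are covered by Proposition 4.2 and not by Proposition 4.4. We have also not identified the constant in front of $D^{-2/3}$. The reduction of Mayo & Kerstein (2007) suggests that it is determined by a stationary Burgers flow.

### Notations

| Symbol | Meaning |
|---|---|
| $q$, $D$ | Latent and data dimensions |
| $J$, $G$ | Jacobian of $f$ and pullback tensor $J^\top J$ |
| $\Sigma$ | Common covariance of the rows of $J$ |
| $\mathcal L_*$, $\mathcal E_*$, $d_*$ | Length, energy and distance for the norm indexed by $*$ |
| $\bar d$ | Expected distance $\mathbb E[d_G]$ |
| $H$ | Normalised fluctuation $(G-\mathbb E[G])/D$ |

## A Proofs

The constants $c,C$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Let $\phi(x)=\min(x^2,|x|)$. Since $1+\frac x2-\sqrt{1+x}=\frac12(\sqrt{1+x}-1)^2$, we have
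$$1+\tfrac x2-\tfrac12\phi(x)\le\sqrt{1+x}\le1+\tfrac x2\qquad(x\ge-1). \tag{3}$$

A centred quadratic form in a centred Gaussian process can be written $W=\sum_j\lambda_j(\xi_j^2-1)$, with independent standard normal $\xi_j$. We use two standard facts:
$$\mathbb E|W|\ge\frac{\|W\|_2}{\sqrt{15}},\qquad\text{and}\qquad \log\mathbb Ee^W\le\operatorname{Var}W\ \text{ if }\ \sup_j|\lambda_j|\le\tfrac14. \tag{4}$$
The first follows from $\mathbb EW^4\le15(\mathbb EW^2)^2$ and Hölder's inequality. The second follows from $-\lambda-\frac12\log(1-2\lambda)\le2\lambda^2$ for $|\lambda|\le\frac14$.

### A.1 Sharp relative bounds

**Proof of Proposition 3.1.** Rescale and rotate $X=Jv$ so that $K$ is diagonal, with entries $\lambda_i\in[0,1]$ of sum $r$. Let $m=\mathbb EX$. For $t>0$, two uses of the concavity of the logarithm give
$$\begin{aligned}-\log\mathbb Ee^{-t|X|^2}&=\sum_i\Big(\tfrac12\log(1+2t\lambda_i)+\frac{tm_i^2}{1+2t\lambda_i}\Big)\\&\ge\frac r2\log(1+2t)+\frac{t|m|^2}{1+2t}\ \ge\ \frac r2\log\Big(1+2t\,\frac{r+|m|^2}r\Big).\end{aligned}$$
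The last expression is $-\log\mathbb Ee^{-tY}$ for $Y=\frac{r+|m|^2}r\chi^2_r$. Since $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tx})t^{-3/2}dt$, we obtain
$$\mathbb E|X|\ge\mathbb E\sqrt Y=\kappa(r)\big(\mathbb E|X|^2\big)^{1/2}.$$
Every step is an equality if $m=0$ and $K=I$.

The integral formula for the digamma function gives
$$\frac d{dx}\log\kappa(2x)=\frac12\int_0^\infty e^{-xt}\tanh(t/4)\,dt\in\Big(0,\frac1{8x^2}\Big).$$
As $\kappa\to1$ at infinity, $\kappa$ is increasing and $1>\kappa(r)\ge e^{-1/(4r)}>1-\frac1{4r}$. ∎

### A.2 The best Riemannian approximation

**Proof of Proposition 3.3.** Let $\|v\|_R=1$ and $s=Dv^\top\Sigma v\in[s_-,s_+]$. The variable $|Jv|^2$ is a scaled non-central chi-square of mean $1$. Its $n$-th cumulant is $(n-1)!\,(2s/D)^{n-1}\big(s+n(1-s)\big)$. Its variance is therefore $2(2s-s^2)/D$, and its third and fourth central moments are $\mathcal O(D^{-2})$.

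Eklund & Hauberg (2019, Section 4.1) show that, for all $x\ge0$, $\sqrt x$ differs from its cubic Taylor polynomial at $1$ by at most $\frac5{16}(x-1)^4$. Hence, uniformly in $s$,
$$\|v\|_F=1-\frac{2s-s^2}{4D}+\mathcal O(D^{-2}). \tag{5}$$

*Upper bound.* Put $\bar s=(s_++s_-)/2$, $\sigma=s_+-s_-$ and $b=\bar s^2-\sigma^2/8$. Define
$$A=\Big(1-\frac b{2D}\Big)\mathbb E[G]-(1-\bar s)\Sigma.$$
Then $v^\top Av=1-p(s)/(2D)$ with $p(s)=2(1-\bar s)s+b$, and
$$|2s-s^2-p(s)|=\big|\sigma^2/8-(s-\bar s)^2\big|\le\sigma^2/8.$$
In particular $p(s)\le9/8$, so $A$ is positive definite. By (5), $\operatorname{err}(A)\le\sigma^2/(32D)+\mathcal O(D^{-2})$. The same computation with $[0,1]$ in place of $[s_-,s_+]$ gives the explicit tensor in the statement.

*Lower bound.* Let $A$ be arbitrary and $\delta=\operatorname{err}(A)$. We may assume $\sigma>0$ and $\delta\le1/D$. Take $\mathbb E[G]$-orthonormal eigenvectors $e_\pm$ for $s_\pm$. The vectors $v_\pm=(e_+\pm e_-)/\sqrt2$ have unit Riemannian norm and $s=\bar s$. By (5),
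$$\|e_+\|_F^2+\|e_-\|_F^2-\|v_+\|_F^2-\|v_-\|_F^2=\frac{\sigma^2}{4D}+\mathcal O(D^{-2}).$$
For $\|\cdot\|_A$, this combination vanishes by the parallelogram law. Each of the four terms changes by at most $e^{2\delta}-1=2\delta+\mathcal O(D^{-2})$. Thus $8\delta\ge\sigma^2/(4D)-\mathcal O(D^{-2})$. ∎

### A.3 Bounded latent spaces

Write $g=\mathbb E[G]/D$, so that $G/D=g+H$. For any symmetric tensor $A$, let $\mathcal E_A(\eta)=\int_0^1\dot\eta^\top A(\eta)\dot\eta\,dt$.

**Lemma A.1.** *Under Assumption B, suppose that $\gamma$ is the unique minimiser of $\mathcal E_g$ between its endpoints, lies in the interior of $\mathcal Z$, and has non-conjugate endpoints. Then $\gamma$ is $\theta$-stable for some $\theta>0$.*

**Proof.** Otherwise there are curves $\eta_n\neq\gamma$ with $\mathcal E_g(\eta_n)-\mathcal E_g(\gamma)\le\frac1n\|\dot\eta_n-\dot\gamma\|^2_{L^2}$. Since $g\succeq\lambda I$, they are bounded in $W^{1,2}$ and form a minimising sequence. By lower semicontinuity and uniqueness, they converge to $\gamma$ weakly and uniformly. Their energies converge, so the convergence is strong.

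The energy is $C^2$ on $W^{1,2}$ near its critical point $\gamma$. Its Hessian there is non-negative, and its kernel consists of the Jacobi fields vanishing at both ends (Milnor, 1963, §14), so it is trivial. The Hessian is also a compact perturbation of a coercive form, hence it is coercive. Taylor's formula now contradicts the choice of $\eta_n$. ∎

**Proof of Proposition 4.2.** Let $h$ be the supremum norm of $H$ plus its Lipschitz constant. Each derivative of $H$ of order at most $q+2$ is an average of $D$ independent centred terms of bounded variance. The Sobolev embedding $W^{q+2,2}(\mathcal Z)\subset C^1(\mathcal Z)$ gives $\mathbb Eh^2\le C/D$.

Put $U=d_G^2/d_R^2$. Since $-(h/\lambda)g\preceq H\preceq(h/\lambda)g$, we have
$$|\sqrt U-1|\le|U-1|\le h/\lambda. \tag{6}$$
This proves the first claim.

*Distances.* Let $\gamma$ be $\theta$-stable and $d^2=\mathcal E_g(\gamma)=d_R^2/D$. Then $\|\dot\gamma\|_{L^2}\le d/\sqrt\lambda$ and $d\le C|x-y|\le C$. For a competitor $\eta$, put $\delta=\|\dot\eta-\dot\gamma\|_{L^2}$, which also bounds $\sup|\eta-\gamma|$. If a function $P$ satisfies
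$$|P(z,v)-P(z',v')|\le h'\big(|z-z'||v|^2+|v-v'|(|v|+|v'|)\big), \tag{7}$$
then Cauchy–Schwarz gives
$$\Big|\int_0^1P(\gamma,\dot\gamma)-P(\eta,\dot\eta)\,dt\Big|\le h'(Cd\delta+\delta^2). \tag{8}$$
This applies to $P=v^\top H(z)v$ with $h'=h$. If $h\le\theta/2$, stability yields
$$\mathcal E_{g+H}(\eta)\ge d^2+\mathcal E_H(\gamma)+\tfrac\theta2\delta^2-Chd\delta.$$
Minimising over $\delta$, we find
$$U\ge1+\mathcal E_H(\gamma)/d^2-Ch^2/\theta.$$
If $h>\theta/2$, the same inequality follows from (6) and $|\mathcal E_H(\gamma)|\le hd^2/\lambda$. The variable $\mathcal E_H(\gamma)$ is centred, so (3) and (6) give $\mathbb E\sqrt U\ge1-C/(\theta D)$.

*Geodesics.* We have $\|v\|_F^2/D=v^\top gv-V(z,v)$, where $V=\operatorname{Var}|J(z)v|/D$. For unit $v$, put $X=|J(z)v|/\sqrt D$ and $a=\|X\|_2\ge\sqrt\lambda$. Define $X',a'$ likewise at $(z',v')$, and let $\epsilon=|z-z'|+|v-v'|$. Independence and the Gaussian moment bounds give
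$$\|X-a\|_4\le\frac{\|X^2-a^2\|_4}a\le\frac C{\sqrt D},\qquad\|X-X'\|_4\le C\epsilon,\qquad\operatorname{Var}(X^2-X'^2)\le\frac{C\epsilon^2}D.$$
The identity
$$(a+a')(X-X')=X^2-X'^2-(X-X')(X-a+X'-a')$$
then gives $\operatorname{Var}(X-X')\le C\epsilon^2/D$. On unit vectors we therefore have $V\le C/D$ and
$$|V(z,v)-V(z',v')|=|\operatorname{Cov}(X-X',X+X')|\le C\epsilon/D.$$
By homogeneity, $V$ satisfies (7) with $h'=C/D$.

Now take $\eta=\gamma_F$. Its minimality, the stability of $\gamma$ and (8) give $\theta\delta^2\le\frac CD(d\delta+\delta^2)$. Proposition 3.1 gives $\kappa(1)^2\mathcal E_g(\gamma_F)\le d^2$, so $\delta\le Cd$. Hence $\delta\le Cd/(\theta D)$. ∎

### A.4 Stationary processes: the upper bound

Under Assumption S, $k$ has a continuous, even, rapidly decreasing spectral density $S\ge0$, with $k(z)=\int e^{i\xi\cdot z}S(\xi)\,d\xi$. Thus $\Sigma=\int\xi\xi^\top S\,d\xi$ is positive definite. After an affine change of coordinates, we may assume that $G/D=I+H$, $x=0$ and $y=Le$, where $e=e_1$. The decay bounds on $k$ hold uniformly over rotations, so the constants in this section do not depend on the direction of $y-x$. Set
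$$\Delta(L)=L-\mathbb E\,d_{I+H}(0,Le).$$
We must estimate $\Delta(L)/L$. By stationarity and the triangle inequality, $\Delta$ is superadditive. It is also non-negative, by (1).

For the upper bound we may assume $L\ge1$. Indeed, if $L<1$, choose $n$ with $nL\in[1,2]$ and use $\Delta(L)/L\le\Delta(nL)/(nL)$. We may also assume that $D$ exceeds a fixed constant, since $\Delta(L)\le L$. Put
$$\ell=1+\lceil\min(L,D^{1/3})\rceil,\qquad\text{so that}\quad2\le\ell\le3\min(L,D^{1/3})\le D.$$

Fix a smooth function $\chi$ equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. For $z=(t,w)\in\mathbb R\times\mathbb R^{q-1}$, define
$$\Phi(z)=\int_0^t\chi\Big(\frac{t-s}\ell\Big)H_{11}(s,w)\,ds,\qquad\Psi(z)=\frac1\ell\int_0^t\chi'\Big(\frac{t-s}\ell\Big)H_{11}(s,w)\,ds.$$
Then $\partial_1\Phi=H_{11}+\Psi$, and $\Psi=0$ for $|t|\le2\ell$. Let $u=t+\frac12\Phi$, and collect the error terms in the vector $Y=(H,\nabla\Phi,\ell\Psi)$.

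**Lemma A.2.** *At every point $z=(t,w)$ and for every unit vector $v$,*
$$\|v\|_{I+H}\ge\nabla u\cdot v+\tfrac14|v-e|^2-4\phi(|Y|)-\tfrac1{2\ell^2}\mathbf 1_{|t|>2\ell}.$$

**Proof.** Let $b=|v-e|\le2$. We have $1=v\cdot e+b^2/2$ and
$$v^\top Hv\ge H_{11}-2|Y|b\ge\nabla\Phi\cdot v-3|Y|b-|\Psi|.$$
By (3),
$$\|v\|_{I+H}\ge\nabla u\cdot v+\tfrac12b^2-\tfrac32|Y|b-\tfrac12|\Psi|-\tfrac12\phi(|Y|).$$
Treating $|Y|\le1$ and $|Y|>1$ separately gives $\frac32|Y|b\le\frac14b^2+3\phi(|Y|)$. In the same way, $|\Psi|\le\ell^{-2}\mathbf 1_{|t|>2\ell}+\phi(\ell\Psi)$. ∎

The next two lemmas control the error $\phi(|Y|)$.

**Lemma A.3.** *Let $\mu$ be a compactly supported measure with mass at most $M_0$ on each unit cube, and let $\beta$ be a multi-index. There are $c,C>0$, depending only on $k,q,\beta,M_0$, such that, whenever $\sup|\zeta|\le cD$,*
$$\mathbb E\exp\Big(\int\zeta\,\partial^\beta H_{mn}\,d\mu\Big)\le\exp\Big(\frac CD\int\zeta^2d\mu\Big).$$

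**Proof.** Let $X(z)$ list the derivatives of $f_1$ of orders $1$ to $|\beta|+1$. Then $\partial^\beta(\partial_mf_1\,\partial_nf_1)=X^\top BX$ for a constant symmetric matrix $B$. The covariance kernel $K$ of $X$ satisfies
$$\sup_z\int\big(|K(z-z')|+|K(z-z')|^2\big)\,d\mu(z')\le C.$$
By Schur's test, the covariance operator $\mathcal K$ on $L^2(\mu)$ has norm at most $C$.

Let $W$ be $\int\zeta X^\top BX\,d\mu$ minus its mean. Its coefficients $\lambda_j$ are the eigenvalues of $\mathcal K^{1/2}\zeta B\mathcal K^{1/2}$, so $|\lambda_j|\le C\sup|\zeta|$. By Wick's formula,
$$\operatorname{Var}W\le C\iint|\zeta(z)\zeta(z')|\,|K(z-z')|^2\,d\mu\,d\mu\le C\int\zeta^2d\mu.$$
The integral in the statement is a sum of $D$ independent copies of $W/D$, so (4) applies. ∎

From now on, a *cube* is a closed unit cube of the integer lattice. A *box* is a translate $B_0+b$ of $B_0=[0,\ell]\times[0,1]^{q-1}$, with $b\in\ell\mathbb Z\times\mathbb Z^{q-1}$. An *animal* is a finite set $A$ of such $b$ that contains $0$ and whose boxes have a connected union. Each box touches $3^q-1$ others, so there are at most $e^{Cn}$ animals of size $n$. For a cube $Q$, let $\Xi_Q=4\sup_Q\phi(|Y|)$.

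**Lemma A.4.** *There is a random variable $N\ge0$ with $\mathbb EN\le C$ such that, for all animals $A$ simultaneously,*
$$\sum_{b\in A}\ \sum_{Q\subset B_0+b}\Xi_Q\le C\frac{\ell^2}D\big(|A|+N\big).$$

**Proof.** *Reduction to point values.* For $\alpha\in\{0,1\}^q$, each component of $\partial^\alpha Y$ is a sum of at most two fields of the form
$$p(z)=\int\partial^\beta H_{mn}\,d\nu_z.$$
Here $\nu_z$ is either the Dirac mass at $z$, or a deterministic signed measure on the segment $z+[-3\ell,3\ell]e$ with density at most $C$ in absolute value. This follows from $\partial_1\Phi=H_{11}+\Psi$ and from the vanishing of $\chi'$ near $0$, which means that differentiating $\Psi$ produces no boundary term. Let $\mathcal P$ be the resulting list of fields. Its size depends only on $q$.

Every smooth function $\varphi$ satisfies $\sup_Q|\varphi|\le\sum_{\alpha\in\{0,1\}^q}\int_Q|\partial^\alpha\varphi|$. Moreover, $\phi(2x)\le4\phi(x)$, and $\phi$ is within a factor $2$ of the convex function $x^2/(1+|x|)$. Jensen's inequality gives
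$$\Xi_Q\le C\sum_{p\in\mathcal P}\int_Q\phi(p(z))\,dz. \tag{9}$$

*One animal.* Fix $p\in\mathcal P$, $z\in B_0$ and $A$. Write $p_b=p(z+b)$ and $\tau^2=\ell/D\le1$. The measure $\mu=\sum_{b\in A}|\nu_{z+b}|$ has mass at most $C$ on each unit cube. For real numbers $\xi_b$, the density $\zeta$ of $\sum\xi_b\nu_{z+b}$ with respect to $\mu$ satisfies $|\zeta|\le\max|\xi_b|$ and $\int\zeta^2d\mu\le C\ell\sum\xi_b^2$. Lemma A.3 gives constants $c_0,C_0$ with
$$\mathbb E\exp\Big(\sum_{b\in A}\xi_bp_b\Big)\le\exp\Big(C_0\tau^2\sum_{b\in A}\xi_b^2\Big)\qquad\text{if }\max|\xi_b|\le c_0\tau^{-2}. \tag{10}$$

Consider the random integers $j_b=\operatorname{sgn}(p_b)\lfloor\min(|p_b|,1)/\tau\rfloor$. They satisfy
$$|j_b|\le1/\tau,\qquad j_b^2\le j_bp_b/\tau,\qquad\phi(p_b)/\tau^2\le1+2j_bp_b/\tau.$$
Therefore $\phi(p_b)/\tau^2\le1+4(j_bp_b/\tau-j_b^2/2)$. Let $\epsilon=\min(c_0,1/(4C_0))$. We sum over all possible values of $(j_b)$ and apply (10) to each, with $\xi_b=\epsilon j_b/\tau$. This gives
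$$\mathbb E\exp\Big(\frac\epsilon{4\tau^2}\sum_{b\in A}\phi(p_b)\Big)\le\Big(e^{\epsilon/4}\sum_{j\in\mathbb Z}e^{-\epsilon j^2/4}\Big)^{|A|}\le e^{C|A|}.$$

*All animals.* Set
$$N_p(z)=\sup_A\Big(\tau^{-2}\sum_{b\in A}\phi(p(z+b))-C_1|A|\Big)_+.$$
For $C_1$ large enough, summing the previous bound over all animals gives $\mathbb Ee^{\epsilon N_p(z)/4}\le2$. Let $N=\ell^{-1}\sum_p\int_{B_0}N_p(z)\,dz$. Then $\mathbb EN\le C$. Since $B_0$ has volume $\ell$, summing (9) proves the lemma. ∎

**Proof of the upper bound in Proposition 4.4.** Let $\gamma$ be any polygonal curve from $0$ to $Le$.

*Step 1: shortcutting bad cubes.* Call $Q$ bad if $\Xi_Q>\frac18$, and good otherwise. Follow $\gamma$. On meeting a bad cube that has not yet been used, go straight to the last point of $\gamma$ in that cube, mark the cube as used, and continue from there. The resulting curve $\eta$ consists of arcs of $\gamma$ whose interiors avoid all bad cubes, and of at most one inserted segment per bad cube.

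Parametrise $\eta$ by Euclidean arc length on $[0,T]$, and put
$$\mathcal I=\int_0^T|\dot\eta-e|^2\,ds,\qquad\mathcal X=\sum_{Q\cap\eta\ne\emptyset}\Xi_Q.$$
Since $1=\dot\eta_1+\frac12|\dot\eta-e|^2$, every step function $a$ satisfies
$$\int_0^Ta(\eta_1)\,ds=\int_0^La(t)\,dt+\frac12\int_0^Ta(\eta_1)|\dot\eta-e|^2\,ds. \tag{11}$$
In particular, $T=L+\mathcal I/2$.

*Step 2: integrating Lemma A.2.* Let $a(t)$ be $\frac1{2\ell^2}\mathbf 1_{|t|>2\ell}$ plus the largest $\Xi_Q$ among the good cubes met by $\eta$ that lie in the slab $\lfloor t\rfloor\le z_1\le\lfloor t\rfloor+1$. An empty maximum is $0$. Then $0\le a\le\frac14$, and (11) gives
$$\int_0^Ta(\eta_1)\,ds\le\frac{(L-2\ell)_+}{2\ell^2}+\mathcal X+\frac{\mathcal I}8.$$
On the retained arcs, Lemma A.2 gives
$$\|\dot\eta\|_{I+H}\ge\nabla u\cdot\dot\eta+\tfrac14|\dot\eta-e|^2-a(\eta_1).$$
The segment inserted in a bad cube $Q$ has length at most $\sqrt q$, and on it
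$$\nabla u\cdot\dot\eta+\tfrac14|\dot\eta-e|^2\le2+\tfrac12|Y|\le C\Xi_Q.$$
We have $u(0)=0$ and $u(Le)=L+\frac12\Phi(Le)$. Adding up the pieces, we obtain
$$\mathcal L_{I+H}(\gamma)\ge L+\tfrac12\Phi(Le)+\frac{\mathcal I}8-\frac{(L-2\ell)_+}{2\ell^2}-C\mathcal X. \tag{12}$$

*Step 3: counting boxes.* The boxes met by $\eta$ form an animal $A$. Dividing the first coordinate by $\ell$ turns boxes into cubes, and turns $\eta$ into a curve of length at most $T/\ell+\sqrt{T\mathcal I}$. Hence
$$|A|\le C\big(1+L/\ell+\sqrt{L\mathcal I}+\mathcal I\big).$$
We insert this into Lemma A.4. For $D$ large, $C\ell^2/D\le\frac1{16}$, and
$$C\frac{\ell^2}D\sqrt{L\mathcal I}\le\frac{\mathcal I}{16}+C'\frac{L\ell^4}{D^2}.$$
Using $\ell\le3L$ and $\ell^3\le27D$, we can bound the last term of (12) by $\mathcal I/8+C(1+N)L\ell/D$. Finally, $L>2\ell$ forces $\ell^3\ge D$, so $(L-2\ell)_+/\ell^2\le L\ell/D$.

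The terms in $\mathcal I$ cancel, and what remains does not depend on $\gamma$:
$$d_{I+H}(0,Le)\ge L+\tfrac12\Phi(Le)-C(1+N)\frac{L\ell}D.$$
The variable $\Phi(Le)$ is centred. Taking expectations gives $\Delta(L)/L\le C\ell/D$. ∎

### A.5 Stationary processes: the lower bound

We keep the coordinates and the function $\Delta$ of Section A.4, with $D\ge1$ now arbitrary.

**Lemma A.5.** *There are $c>0$ and $L_0\ge1$, depending only on $k$ and $q$, such that $\Delta(L)\ge cL^2/D$ whenever $L_0\le L\le D^{1/3}$.*

**Proof.** Let $\psi(t)=\sin(\pi t/L)$ and $\gamma_a(t)=te_1+a\psi(t)e_2$, for $t\in[0,L]$ and $|a|\le1$. By (3),
$$\mathcal L_{I+H}(\gamma_a)\le L+\frac{\pi^2a^2}{4L}+Z(a),\qquad Z(a)=\frac12\int_0^L\dot\gamma_a^\top H(\gamma_a)\dot\gamma_a\,dt.$$
Each $Z(a)$ is centred. Keeping the better of $\gamma_a$ and $\gamma_{-a}$ gives
$$\Delta(L)\ge\tfrac12\mathbb E|Z(a)-Z(-a)|-3a^2/L. \tag{13}$$

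By Wick's formula, the covariance between derivatives of $H$ of order at most two, taken at $z$ and $z'$, is at most $CD^{-1}(1+|z-z'|)^{-2q-2}$ in absolute value. The variable $Z''(a)$ is a sum of integrals of such derivatives along $\gamma_a$, with bounded deterministic weights. Since $|\gamma_a(t)-\gamma_a(t')|\ge|t-t'|$, we get
$$\|Z''(a)\|_2\le C\sqrt{L/D}. \tag{14}$$

Next,
$$Z'(0)=\frac12\int_0^L\psi\,\partial_2H_{11}(te_1)\,dt+\int_0^L\dot\psi\,H_{12}(te_1)\,dt.$$
The second term has $L^2$ norm at most $C/\sqrt{LD}$. For the first, note that $\operatorname{Cov}(H_{11}(z),H_{11}(0))=\frac2D(\partial_1^2k(z))^2$. With $\rho(t)=-\partial_2^2[(\partial_1^2k)^2](te_1)$, its variance is
$$\frac1{2D}\int_0^L\!\!\int_0^L\psi(t)\psi(t')\rho(t-t')\,dt\,dt'=\frac1{2D}\Big(\frac L2\int_{\mathbb R}\rho+\mathcal O(1)\Big).$$
Here we used $\int|t\rho(t)|\,dt\le C$, together with $\int\psi(t)\psi(t+s)\,dt=L/2+\mathcal O(|s|)$ for $\psi$ extended by zero.

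Let $S_1=\xi_1^2S$. Fourier inversion gives
$$\int_{\mathbb R}\rho=2\pi\int_{\mathbb R^{q-1}}\xi_2^2\,(S_1*S_1)(0,\xi_2,\dots,\xi_q)\,d\xi_2\cdots d\xi_q.$$
This is positive, because $S_1*S_1$ is continuous, non-negative, and equal to $\int S_1^2>0$ at the origin. It depends continuously on the orthonormal pair $(e_1,e_2)$, so it is bounded below uniformly over directions. Hence $\|Z'(0)\|_2\ge c_1\sqrt{L/D}$ for $L\ge L_0$.

By (14) and Taylor's formula, there is $a_0\in(0,1]$ such that $\|Z(a)-Z(-a)\|_2\ge c_1a\sqrt{L/D}$ for $0\le a\le a_0$. With (4), inequality (13) becomes
$$\Delta(L)\ge c_2a\sqrt{L/D}-3a^2/L.$$
Choose $a=\epsilon L^{3/2}D^{-1/2}$ with $\epsilon=\min(a_0,c_2/6)$. Since $L\le D^{1/3}$, we have $a\le a_0$, and so $\Delta(L)\ge\frac12c_2\epsilon L^2/D$. ∎

**Proof of the lower bound in Proposition 4.4.** Let $m=\min(L,D^{1/3})$. If $m\ge L_0$, superadditivity and Lemma A.5 give
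$$\Delta(L)\ge\lfloor L/m\rfloor\,\Delta(m)\ge cLm/D.$$
If $m<L_0$, we use $\bar d\le d_F=\kappa(D)d_R$ instead. By (5) with $s=1$, and because $\kappa<1$, we have $1-\kappa(D)\ge c/D$ for all $D\ge1$. In both cases $\Delta(L)/L\ge c(1+m)/D$. ∎
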